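\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{$k$-Means by Merging Centroids: How the Error Grows with the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to cluster streaming or distributed data is to keep, at each node of a merge tree, only the $m$-means of the points that the node receives, and to solve $k$-means at the root. Barger and Feldman proved that the $m$-means form a coreset when $m$ is chosen from the data, but ran their experiments with a fixed $m$. We determine what a fixed $m$ guarantees.

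For all $2\le k\le m$, the worst-case approximation ratio on trees of height $h$ is $e^{\Theta(\eta h)}$, up to a factor of $O(h)$. Here $\eta=\ln(1+k/\ln m)/\ln m$ if $m\le e^k$, and $\eta=m^{-2/(k-1)}/k$ otherwise. For $m=k^t$ our upper bound is $O(h)\,e^{h/t}$, compared to $2^{O(h)}$ from the classical analysis. Our lower bound shows that on the usual binary tree the ratio grows polynomially with the length of the stream for every fixed $m$, even for two centers on the real line.

For large $k$ we also settle the two extremes. The ratio is $\Theta(2^h)$ when $m=k$. When $m$ is superpolynomial in $k$, the worst-case distortion of the summary tends to exactly $h+1+\sqrt{h(h+1)}$.
\end{abstract}

\section{Background}

\paragraph{Clustering.}
In the $k$-means problem we are given $n$ points in $\REAL^d$ and look for $k$ centers that minimize the sum of squared distances to the nearest center. If a group of points is assigned to a single center, its cost depends only on its size, its centroid and its variance. So we may compress the data by splitting it into $m\ge k$ clusters and keeping these three statistics for each.

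\paragraph{Merge trees.}
Data that arrives in a stream, or is spread over many machines, is compressed along a tree. Each node takes the union of its children's summaries and reduces it again. The standard tree for a stream is binary and has height about $\log_2 n$. A constant loss per level therefore becomes a loss that is polynomial in $n$.

\paragraph{Coresets.}
A $(k,\eps)$-coreset is a summary that preserves the cost of every $k$ centers up to a factor of $1\pm\eps$. Barger and Feldman~\cite{BF} showed that the $m$-means of any input are such a coreset for \emph{some} $m\le k^{O(1/\eps^2)}$. They find this $m$ by comparing the optimal costs for $k,k^2,k^3,\dots$ centers. For practical use they recommend skipping the search. Their streaming experiments use one prescribed $m$ at every node, and they attribute the larger spread of the errors in those experiments to a factor of $\log n$.

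This leaves a natural question. \emph{If every node keeps the $m$-means for the same prescribed $m$, how does the error grow with the height of the tree, and how much does a larger $m$ help?}

\section{Related Work}

\paragraph{Divide and conquer.}
Guha et al.~\cite{GMMMO} cluster a stream by repeatedly reclustering weighted centers, and prove a ratio of $2^{O(h)}$ for $k$-median with $h$ levels. Ailon, Jaiswal and Monteleoni~\cite{AJM} adapt the scheme to $k$-means with more than $k$ centers per node. Their bound is also exponential in $h$. These analyses apply the triangle inequality at each level, and the constant that they lose does not approach $1$ as $m$ grows.

\paragraph{Centroid summaries.}
Summaries made of sizes, centroids and variances are the basis of BIRCH~\cite{BIRCH}. Feldman, Schmidt and Sohler~\cite{FSS} turned them into coresets of size independent of $n$ and $d$. Their construction was improved in~\cite{BF} and generalized in~\cite{CSS}. All three use a stopping rule that depends on the data. With a budget of $k^t$ centroids per node, composing the guarantee of~\cite{BF} over $h$ levels gives $e^{O(h/\sqrt t)}$.

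\paragraph{Other constructions.}
Randomized algorithms maintain a $(k,\eps)$-coreset of a stream in a number of words that is independent of $n$~\cite{CWWZ}. Deterministic algorithms with polylogarithmic overhead are also known~\cite{CSS}. These have better guarantees than centroid merging, and our lower bounds show that no analysis can close the gap.

\paragraph{Lower bounds.}
We know of no earlier lower bound for centroid merging in terms of $h$ and $m$. The closest result is by Gro{\ss}wendt, R\"oglin and Schmidt~\cite{GRS}. They show that Ward's method, which greedily merges one pair of clusters at a time, can lose a factor of $\Omega((3/2)^d)$ for $k=2^d$.

\section{Our contribution}

Our main result is the growth rate of the error, up to an absolute constant, for every $k$ and $m$; see Theorem~\ref{main}. In more detail, we prove the following.
\begin{enumerate}
\item An upper bound whose base tends to $1$ as $m$ grows, in every dimension. For $m=k^t$ it is $O(h)\,e^{h/t}$. The exponent is smaller by a factor of order $\sqrt t$ than the one obtained from~\cite{BF}, and no search for $m$ is needed. For $t\ge h$ the error is linear in $h$.
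\item A lower bound with a matching exponent. It holds for unweighted points on the perfect binary tree, even when every node is solved optimally.
\item Sharp bounds when $m=k$ and when $m$ is superpolynomial in $k$; see Theorem~\ref{ends}.
\end{enumerate}
We do not determine the constant in the exponent. We show that the extra factor $h$ in the upper bound is necessary only for $k\ge2^h$.

\paragraph{Running time.}
The upper bound needs only approximate solutions at the nodes, so it applies to polynomial-time implementations; see Section~\ref{prac}.

\section{Notation and Main Result}

A \emph{weighted set} $P$ is a finite multiset in $\REAL^d$ with a weight $w(p)>0$ for each point and an additive weight $\phi\ge0$. The input has $\phi=0$. We write $[r]=\{1,\dots,r\}$, and the letter $e$ with a subscript denotes a standard basis vector.

\paragraph{$k$-Means clustering.}
For a finite set $Q$ of centers, let
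\[
\cost(P,Q)=\sum_{p\in P}w(p)\,\dist^2(p,Q)+\phi,\qquad \opt(P,k)=\min_{|Q|\le k}\cost(P,Q).
\]
The \emph{cost of a partition} is the weighted sum of squared distances from the points to the centroids of their clusters.

\paragraph{Summary.}
A \emph{merge tree of height $h\ge1$} has its leaves on level $0$ and its root on level $h$. The input $P$ is divided among the leaves. Every other node partitions the points that it receives into at most $m$ clusters of minimum cost, and passes on their weighted centroids. The \emph{summary} $S$ is the output of the root. Its additive weight is the total cost of all the partitions; see Algorithm~\ref{alg}.

\paragraph{Distortion and approximation ratio.}
Let $D_h(k,m)$ and $R_h(k,m)$ be the smallest numbers such that
\[
\cost(S,Q)\le D_h(k,m)\cdot\cost(P,Q)\qquad\text{and}\qquad \cost(P,Q_S)\le R_h(k,m)\cdot\opt(P,k).
\]
These must hold for every dimension, input and merge tree of height $h$, every set $Q$ of at most $k$ centers, and every optimal set $Q_S$ of $k$ centers for $S$. Lemma~\ref{basic} shows that $\cost(S,Q)\ge\cost(P,Q)$. Hence $1\le R_h\le D_h$.

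For $2\le k\le m$ define
\[
\eta=\eta(k,m)=\begin{cases}\dfrac{\ln(1+k/\ln m)}{\ln m}&\text{if } m\le e^k,\\[3mm]
\dfrac{m^{-2/(k-1)}}{k}&\text{if } m>e^k.\end{cases}
\]

\begin{theorem}[Growth of the error]\label{main}
There are absolute constants $c_1,c_2>0$ such that for all $2\le k\le m$ and $h\ge1$,
\[
2^{-10}\,e^{c_1\eta h}\ \le\ R_h(k,m)\ \le\ D_h(k,m)\ \le\ 63h\,e^{c_2\eta h}.
\]
The lower bound holds for unweighted points in $\REAL^k$ on the perfect binary tree with $m$ points per leaf. For $k=2$ the points lie on a line. Moreover, if $m\ge k^t$ for an integer $t\ge1$, then
\[
D_h(k,m)\le 63\min\{h,t\}\,(1+1/t)^h.
\]
\end{theorem}

Substituting $h=\log_2(n/m)$ gives the answer for streams.

\begin{corollary}\label{cor}
On the binary tree over a stream of $n=m2^h$ points, the worst-case approximation ratio is $(n/m)^{\Theta(\eta)}$, up to a factor of $O(\log n)$. The exponent is $\Theta(\log k/\log m)$ if $\ln m\le\sqrt k$, and it is $\Theta(1/m^2)$ if $k=2$.
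\end{corollary}

At the two ends of the range of $m$ we can be more precise. Let $G(\beta)=\beta+1+\sqrt{\beta(\beta+1)}$.

\begin{theorem}[The two extremes]\label{ends}
Fix $h\ge1$.
\begin{enumerate}
\item[(a)] For all sufficiently large $k$, we have $2^h/6\le R_h(k,k)\le D_h(k,k)\le63\cdot2^h$.
\item[(b)] If $k\to\infty$ and $\log m/\log k\to\infty$, then $D_h(k,m)\to G(h)$. Also, $R_h(k,m)\ge h/2$ whenever $m\ge k\ge2^h$.
\end{enumerate}
\end{theorem}

For $h=1$, which is the off-line setting, the limit in (b) is $2+\sqrt2$. So no prescribed $m$, however large, can replace the search in~\cite{BF}.

\section{Summary Construction}

\paragraph{Algorithm overview.}
Algorithm~\ref{alg} states the construction with an approximation factor $\alpha\ge1$ at the nodes. The quantities $D_h$ and $R_h$ refer to $\alpha=1$. A centroid of weighted centroids is the centroid of the underlying points. Hence each level defines a partition of the input, and these partitions become coarser toward the root.

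\begin{algorithm}[h]
\caption{\textsc{Merge-Means}}\label{alg}
\KwIn{A merge tree in which each leaf $v$ holds a part $S_v$ of $P$, an integer $m$, and $\alpha\ge1$.}
\KwOut{A summary $S$ of at most $m$ weighted points.}
$\phi\gets0$\;
\For{each internal node $v$, from level $1$ to level $h$}{
$P_v\gets$ the union of $S_{v'}$ over the children $v'$ of $v$\;
Partition $P_v$ into at most $m$ clusters, at cost at most $\alpha\cdot\opt(P_v,m)$\;
$S_v\gets$ the centroids of the clusters, each with the total weight of its cluster\;
Add the cost of the partition to $\phi$\;
}
\Return the set $S_{\rm root}$ with additive weight $\phi$\;
\end{algorithm}

\paragraph{Comments.}
The classical analysis compares each node's solution with the $k$ centers of a query $Q$. We compare it with $m$ combinations of these centers. This is where a larger $m$ helps: averaging moves the centroids away from $Q$, but not away from its convex hull.

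\section{Proof of Correctness}

In this section we prove the upper bounds. Scale the weights of $P$ so that they sum to $1$. Fix a set $Q$ of at most $k$ centers and put $C=\cost(P,Q)$. Let $X$ be an input point drawn according to the weights, and let $Y$ be its nearest center in $Q$, with ties broken by a fixed rule.

Let $\F_j$ be the partition of the input defined by level $j$, where $\F_0$ consists of singletons. Put $X_j=\E[X\mid\F_j]$ and $Y_j=\E[Y\mid\F_j]$. Thus $X_j$ is the centroid that represents $X$ on level $j$. Define
\[
V_j=\E\norm{X-X_j}^2,\quad B_j=\E\norm{Y-Y_j}^2,\quad N_j=\E\norm{X_j-Y_j}^2,\quad K_j=\E\langle X-X_j,\,Y-Y_j\rangle.
\]

The first lemma collects the consequences of the Pythagorean identity for conditional expectations.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] $C=N_j+V_j+B_j-2K_j$. Moreover, $N_j\le C$ and $\sqrt{B_j}\le\sqrt{V_j}+\sqrt C$.
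\item[(ii)] $C\le\cost(S,Q)\le N_h+V_h+B_h$.
\item[(iii)] If a random vector $Z$ takes at most $m$ values, then $V_j-V_{j-1}\le\alpha\,\E\norm{X_{j-1}-Z}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Conditioning $X-Y$ on $\F_j$ gives $C=N_j+\E\norm{(X-X_j)-(Y-Y_j)}^2$. Expanding the last term gives the identity. The bound on $B_j$ is the triangle inequality in $L^2$.

(ii) The partitions on level $j$ cost $\E\norm{X_{j-1}-X_j}^2=V_j-V_{j-1}$ in total, so $\phi=V_h$. Let $q$ be the center nearest to $X_h$. Then
\[
\cost(S,Q)=V_h+\E\norm{X_h-q}^2=\E\norm{X-q}^2\ge C.
\]
For the other inequality, $\E\norm{X_h-q}^2\le\E\norm{X_h-Y}^2=N_h+B_h$.

(iii) Every node $v$ on level $j$ could use the values of $Z$ as its centers. Hence $\sum_v\opt(P_v,m)\le\E\norm{X_{j-1}-Z}^2$.
\end{proof}

For a random vector $W$, write $\Var\,W=\E\norm{W-\E W}^2$. We say that $(k,m)$ \emph{admits $\sigma$-rounding} if every set $Q$ of at most $k$ points has a set $\mathcal Z$ of at most $m$ points with the following property. For every random $W\in Q$ there is a random $Z\in\mathcal Z$ such that
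\[
\E Z=\E W\qquad\text{and}\qquad\Var\,Z\le\sigma\,\Var\,W.
\]

The second lemma constructs such sets. Its averaging step is Maurey's empirical method~\cite{Pisier}, which was used for $k$-means in~\cite{IKI}. The two regimes of $\eta$ are those in Sch\"utt's estimate of the entropy numbers of the $\ell_1$ ball in the Euclidean norm~\cite{Schutt}. We need the error to be bounded by the variance of $W$ rather than by the diameter of $Q$, so we give a full proof.

\begin{lemma}\label{round}
If $m\ge k^t$ for an integer $t\ge1$, then $(k,m)$ admits $(1/t)$-rounding. Every pair $2\le k\le m$ admits $\sigma$-rounding for some $\sigma\le1$ with $\sigma=O(\eta)$.
\end{lemma}

\begin{proof}
The average of $t$ independent copies of $W$ has mean $\E W$ and variance $\Var\,W/t$. It lies in a fixed set of at most $\binom{k+t-1}{t}\le k^t$ points. This proves the first claim. For the second, put $b=k-1$ and $M=m^{1/b}$.

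\emph{Case 1: $m\le e^k$.} Let $y=k/\ln m\ge1$ and $\ell=\ln(1+y)\in[\ln2,\,y]$, so that $\eta=\ell/\ln m$. We have $\ln\binom{k+t-1}{t}\le\psi(t):=t\ln(e(1+k/t))$, and $\psi$ is increasing. For $t_0=1/(8\eta)$ we have $1+k/t_0=1+8y\ell\le8(1+y)^2$. Therefore
\[
\psi(t_0)\le\frac{\ln m}{8\ell}\,(1+\ln8+2\ell)\le\ln m.
\]
The choice $t=1$ is also allowed, since $m\ge k$. So we may take $t=\max\{1,\lfloor t_0\rfloor\}$, and then $1/t\le16\eta$.

\emph{Case 2: $m>e^k$ and $M<24$.} Take $t=\lceil k/3\rceil$. Then $\binom{k+t-1}{t}\le2^{4k/3}<m$ and $1/t\le3/k=O(\eta)$.

\emph{Case 3: $m>e^k$ and $M\ge24$.} Let $L=\lfloor M/12\rfloor\ge2$ and $\delta=1/(L\sqrt b)$. Given $W$, list $Q$ as $q_0,\dots,q_b$, with $q_0$ nearest to $\E W$, and let $\pi_a$ be the probability of $q_a$. If $|Q|<k$, fill the list with points of probability zero. We have
\[
\E\norm{W-q_0}^2=\Var\,W+\norm{\E W-q_0}^2\le2\,\Var\,W.
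\]
Independently for each $a\in[b]$, round $\pi_a$ without bias to one of the two consecutive numbers $g\le\pi_a<g'$ of the form $(i\delta)^2$, $i=0,1,2,\dots$. The result $\hat\pi_a=(i_a\delta)^2$ has variance
\[
(\pi_a-g)(g'-\pi_a)=\pi_a(g+g')-(\pi_a^2+gg')\le\pi_a\big(\sqrt{g'}-\sqrt g\big)^2=\delta^2\pi_a.
\]
So $Z=q_0+\sum_{a\in[b]}\hat\pi_a(q_a-q_0)$ has mean $\E W$ and variance at most $2\delta^2\,\Var\,W$. Here $2\delta^2\le1$ and $2\delta^2=O(\eta)$.

It remains to count the possible values of $Z$ over all $W$. By the Cauchy--Schwarz inequality, $\sum_a i_a\le\sum_a(\sqrt{\pi_a}/\delta+1)\le b(L+1)$. Including the choice of $q_0$, the number of values is at most
\[
k\binom{b(L+2)}{b}\le\big(2e(L+2)\big)^b\le M^b=m.\qedhere
\]
\end{proof}

The third lemma shows that the rounding factor controls the growth per level.

\begin{lemma}\label{growth}
If $(k,m)$ admits $\sigma$-rounding with $0<\sigma\le1$, then the output of Algorithm~\ref{alg} satisfies
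\[
\cost(S,Q)\le63\min\{\alpha h,\,1/\sigma\}\,(1+\alpha\sigma)^h\,C.
\]
\end{lemma}

\begin{proof}
In each cell of $\F_{j-1}$, apply the rounding to the conditional distribution of $Y$. This gives a random $Z\in\mathcal Z$ with $\E\norm{X_{j-1}-Z}^2\le N_{j-1}+\sigma B_{j-1}$. By Lemma~\ref{basic},
\begin{equation}\label{rec}
V_j\le V_{j-1}+\alpha C+\alpha\sigma\big(\sqrt{V_{j-1}}+\sqrt C\big)^2,\qquad V_0=0.
\end{equation}
If $C=0$ then $V_h=B_h=N_h=0$, and we are done. Otherwise rescale so that $C=1$.

Put $\gamma=1+\alpha\sigma$ and $U=\max_{j\le h}\gamma^{-j}V_j$. By~\eqref{rec}, $V_j\le\gamma V_{j-1}+2\alpha+2(\gamma-1)\sqrt{V_{j-1}}$. Hence
\[
\gamma^{-j}V_j-\gamma^{-(j-1)}V_{j-1}\le2\alpha\gamma^{-j}+2(\gamma-1)\gamma^{-(j+1)/2}\sqrt U.
\]
We sum this over $j$, using
\[
\alpha\sum_{j=1}^h\gamma^{-j}\le H:=\min\{\alpha h,1/\sigma\}\qquad\text{and}\qquad(\gamma-1)\sum_{j\ge1}\gamma^{-(j+1)/2}=1+\gamma^{-1/2}\le2.
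\]
The result is $U\le2H+4\sqrt U\le2H+U/2+8$, so $U\le4H+16$. Finally, by Lemma~\ref{basic} and since $H\ge1$,
\[
\cost(S,Q)\le1+V_h+\big(\sqrt{V_h}+1\big)^2\le3V_h+3\le(12H+51)\gamma^h\le63H\gamma^h.\qedhere
\]
\end{proof}

For very large $m$ we obtain the exact constant by moving the comparison centers part of the way toward $Y_h$.

\begin{lemma}\label{exact}
Let $\alpha=1$ and $m\ge k^{2t}$ for an integer $t>h+1$. Put $\kappa=\sqrt{(1-1/t)(1+1/h)}>1$. Then $\cost(S,Q)\le C/(1-1/\kappa)$.
\end{lemma}

\begin{proof}
Write $N,V,B,K$ for $N_h,V_h,B_h,K_h$, and let $\lambda=\kappa/(1+1/h)\in(0,1)$. Let $\hat Y_j$ be the average of $t$ independent samples from the distribution of $Y$ in the $\F_j$-cell of $X$, with fresh samples for each $j$. The vector $Z=\lambda\hat Y_{j-1}+(1-\lambda)\hat Y_h$ takes at most $k^{2t}$ values. By Lemma~\ref{basic}(iii),
\begin{align*}
V_j-V_{j-1}&\le\E\norm{X_{j-1}-\lambda Y_{j-1}-(1-\lambda)Y_h}^2+\frac{\lambda^2B_{j-1}+(1-\lambda)^2B}{t}\\
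&\le\E\norm{X-\lambda Y-(1-\lambda)Y_h}^2+B/t\\
&=N+V-2\lambda K+(\lambda^2+1/t)B.
\end{align*}
The second line uses Jensen's inequality and $B_{j-1}\le B$. The third writes the vector as the sum of $X_h-Y_h$ and $(X-X_h)-\lambda(Y-Y_h)$, which are orthogonal in $L^2$.

Averaging over $j\in[h]$ bounds $V/h$ by the last line. We add the inequality $2\lambda K/h\le(V+\lambda^2B)/h$ and use $\lambda^2(1+1/h)+1/t=1$. This gives $2\kappa K\le N+V+B$. By Lemma~\ref{basic},
\[
C=N+V+B-2K\ge(1-1/\kappa)(N+V+B)\ge(1-1/\kappa)\,\cost(S,Q).\qedhere
\]
\end{proof}

\section{Why does it fail?}

In this section we prove the lower bounds. We build each input from the root down. We start with $m$ well separated points and repeatedly split each of them into nearby points with the same average. The algorithm has to undo these splits. Each point thus follows a martingale on its way to the leaves, and we design the martingale to approach a set of $k$ centers quickly. The input is then well clustered, but the summary no longer shows where its clusters are.

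As before, the costs of $P$ and $S$ are divided by the total weight. The next lemma says when the splits must be undone.

\begin{lemma}\label{lift}
Consider a tree in which the internal nodes on each level have the same number of children, at least two. Suppose that each node $v$ has a vector $x_v$, equal to the average of its children's vectors if $v$ is internal. Let $A_1,\dots,A_m$ be affine maps. For an internal node $v$, call the points $A_ix_{v'}$, over the children $v'$ of $v$, its $i$th \emph{group}. Assume that at every internal node:
\begin{enumerate}
\item[(i)] all pairs in the $i$th group are at the same distance $\delta_i\ge0$;
\item[(ii)] points in different groups are at distance greater than $\max_i\delta_i$.
\end{enumerate}
Give each leaf $v$ the unweighted points $A_1x_v,\dots,A_mx_v$. Then, for $\alpha=1$, every node $v$ outputs $A_1x_v,\dots,A_mx_v$ with equal weights.
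\end{lemma}

\begin{proof}
By induction, $v$ receives its $m$ groups of $F$ points each. All points have the same weight, which we may take to be $1$. Let $\rho$ be the smallest distance between different groups. The cost of a cluster of $s$ points is $1/s$ times the sum of squared distances over its unordered pairs. If $s_i$ of its points are in group $i$, this cost is at least
\[
\frac{s-1}{2}\,\rho^2-\sum_i\frac{s_i(s_i-1)}{2s}\,(\rho^2-\delta_i^2).
\]
Sum over a partition into at most $m$ clusters. The first terms add up to at least $m(F-1)\rho^2/2$. For fixed $i$, the numbers $s_i(s_i-1)/s$ add up to at most $F-1$, with equality only if group $i$ is itself a cluster. So the cost is at least $\sum_i(F-1)\delta_i^2/2$, and only the partition into groups attains this value.
\end{proof}

The next lemma gives the martingale. Its steps are short compared with its smallest coordinate, yet it approaches the vertices of the simplex at an exponential rate. Let $u_J$ be the uniform probability vector on $J\subseteq[r]$, and let $u=u_{[r]}$. Powers of two may have negative exponents.

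\begin{lemma}\label{walk}
Let $r\ge2$ and $\eps\le\min\{1/4,1/\sqrt r\}$ be powers of two. The nodes $v$ of the perfect binary tree of height $h$ can be given probability vectors $x_v\in\REAL^r$ and numbers $p_v>0$ such that:
\begin{enumerate}
\item[(i)] the root has the vector $u$, and each internal vector is the average of its children's vectors;
\item[(ii)] every coordinate of $x_v$ is at least $p_v/r$;
\item[(iii)] $\norm{x_{v'}-x_v}_1\le4\eps p_v$ for each child $v'$ of $v$;
\item[(iv)] $\E\big[1-\norm{x_v}^2\big]\le2e^{-\eps^2h/8}$ for a uniformly random leaf $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each node has a state $(p,J)$, and we set $p_v=p$ and $x_v=pu+(1-p)u_J$. The root has the \emph{initial state} $(1-\eps,[r])$. Let $\bar p\in(p,2p]$ be the smallest power of two that exceeds $p$. The children of $(p,J)$ are defined as follows.
\begin{itemize}
\item If $|J|>1$, they are $(p,J_1)$ and $(p,J_2)$, where $J_1,J_2$ are the two halves of $J$.
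\item If $|J|=1$, they are $(p-\eps\bar p,J)$ and $(p+\eps\bar p,J)$. A child with first entry $1$ is replaced by the initial state, which has the same vector $u$.
\end{itemize}

We claim that $p$ always lies in $(0,1)$ and is an integer multiple of $\eps\bar p$. This holds for the initial state. If it holds for $p$, then each $p'=p\pm\eps\bar p$ is a multiple of $\eps\bar p$ in $(0,\bar p]$, and $\bar p\le1$. If $p'<\bar p$, then $\overline{p'}\le\bar p$, so the claim persists. If $p'=\bar p<1$, it persists because $1/(2\eps)$ is an integer. If $p'=1$, the state is replaced.

Parts (i) and (ii) are now immediate. Halving $J$ occurs only at $p=1-\eps$, and it moves the vector by $\eps$ in $\ell_1$. The other step moves it by at most $2\eps\bar p\le4\eps p$. This proves (iii).

For (iv), let $\omega=1-\eps^2/8$ and define the potential $\Phi(p,J)=\sqrt p\cdot\omega^{-\log_2|J|}$. Since $\eps\log_2r\le4$,
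\[
\sqrt{1-\eps}\le1-\frac\eps2\le1-\frac{\eps^2}{8}\log_2r\le\omega^{\log_2r}.
\]
So the initial state has potential at most $1$, and a replacement does not increase the potential. Halving $J$ multiplies the potential by $\omega$. In the other step, put $z=\eps\bar p/p\in[\eps,1/2]$. The average potential is then multiplied by at most
\[
\frac{\sqrt{1+z}+\sqrt{1-z}}{2}\le1-\frac{z^2}{8}\le\omega.
\]
At a random leaf we therefore have $\E p\le\E\sqrt p\le\E\Phi\le\omega^h\le e^{-\eps^2h/8}$. Finally, $1-\norm{x_v}^2\le2p$. Indeed, if $|J|=1$ then some coordinate is at least $1-p$, and otherwise $p\ge1/2$.
\end{proof}

We now need $m$ copies of this martingale that stay apart, but whose limits lie in the same set of $k$ points.

\begin{lemma}\label{maps}
For all $2\le k\le m$ there are a power of two $r\ge2$, a number $\Delta\le1/\sqrt r$ with $\Delta^2=\Omega(\eta)$, a set $Q\subseteq\REAL^k$ of at most $k$ vectors of norm $0$ or $1$, and linear maps $A_1,\dots,A_m:\REAL^r\to\REAL^k$ such that:
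\begin{enumerate}
\item[(i)] for each $i$, the vectors $A_ie_1,\dots,A_ie_r$ lie in $Q$, at least $r/8$ of them are nonzero, and $\norm{A_iu}\le1/2$;
\item[(ii)] if $i\ne i'$ and every coordinate of $x$ is at least $p/r>0$, then $\norm{A_ix-A_{i'}x}\ge\Delta p$.
\end{enumerate}
For $k=2$, the images of all the maps lie on one line.
\end{lemma}

\begin{proof}
Both cases use the greedy packing argument of Gilbert and Varshamov. Put $y=k/\ln m$ and $\ell=\ln(1+y)$.

\emph{Case 1: $y\ge50$.} Here $\ln m\ge\ln k>2$, so $\ell\le\ln k$ and $\eta=\ell/\ln m\le1$. Choose a power of two $r\in[8/\eta,16/\eta)$ and let $L=\lfloor k/r\rfloor$. Since
\[
k/r>y\ell/16\ge y/5\ge\sqrt{1+y}+1,
\]
we have $L\ge\sqrt{1+y}>4$. A Hamming ball of radius $r/4$ in $[L]^r$ contains at most $2^rL^{r/4}\le L^{3r/4}$ words. So there are at least $L^{r/4}\ge e^{r\ell/8}\ge m$ words $f\in[L]^r$ that pairwise differ in more than $r/4$ positions.

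Let $Q=\{e_{a,z}:a\in[r],\,z\in[L]\}$, and for $m$ of these words define
\[
A_fx=\sum_{a\in[r]}x_a\,e_{a,f(a)}.
\]
Then (i) holds, with $\norm{A_fu}=1/\sqrt r$. Each position in which two words differ contributes at least $2p^2/r^2$ to the squared distance. So (ii) holds with $\Delta^2=1/(2r)>\eta/32$.

\emph{Case 2: $y<50$.} This case includes $k=2$. Put $b=k-1$ and $M=m^{1/b}$. We have $\eta=O(1/(kM^2))$. For $m>e^k$ this is the definition, and otherwise $M\le e^2$ and $\eta=y\ell/k\le200/k$.

Let $L=\lceil8M\rceil$ and choose a power of two $r\in[4bL,8bL)$. An integer vector in $\REAL^b$ of norm less than $\sqrt b$ has $\ell_1$ norm at most $b$. There are at most $2^b\binom{2b}{b}\le8^b$ such vectors. So $\{L+1,\dots,2L\}^b$ contains at least $(L/8)^b\ge m$ vectors $f$ at mutual distances at least $\sqrt b$.

Label $2bL$ of the $r$ coordinates by the pairs $(a,z)\in[b]\times[2L]$. Let $Q=\{0,e_1,\dots,e_b\}$, and for $m$ of these vectors define
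\[
A_fx=\sum_{a\in[b]}\Big(\sum_{z\le f(a)}x_{a,z}\Big)e_a.
\]
The number of basis vectors with a nonzero image is $\sum_af(a)$, which lies between $r/8$ and $r/2$. This gives (i), since $\norm{A_fu}\le\sum_af(a)/r$. The $a$th coordinates of $A_fx$ and $A_{f'}x$ differ by at least $|f(a)-f'(a)|\,p/r$. So (ii) holds with $\Delta=\sqrt b/r\le1/\sqrt r$, and $\Delta^2>1/(64bL^2)=\Omega(\eta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
The upper bounds follow from Lemmas~\ref{round} and~\ref{growth}.

For the lower bound, take the maps of Lemma~\ref{maps}. Apply Lemma~\ref{walk} with a power of two $\eps\in[\Delta/32,\Delta/16)$. We have $\norm{A_ix}\le\norm{x}_1$ for every $x$. So at a node $v$, the two points of group $i$ are within $4\eps p_v$ of $A_ix_v$. Distances within a group are thus at most $8\eps p_v$, while distances between groups are at least $(\Delta-8\eps)p_v>8\eps p_v$.

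By Lemma~\ref{lift}, the summary consists of the $m\ge k$ distinct points $A_iu$. Each center of $Q_S$ is a centroid of some of them, so it has norm at most $1/2$.

A random input point is $X=A_ix_v$, where $i\in[m]$ and the leaf $v$ are uniform and independent. Draw $a\in[r]$ from the distribution $x_v$ and let $W=A_ie_a\in Q$. Since $\norm{x_v-e_a}_1=2(1-x_{v,a})$,
\[
\opt(P,k)\le\E\norm{X-W}^2\le4\,\E[1-x_{v,a}]=4\,\E\big[1-\norm{x_v}^2\big]\le\delta:=8e^{-\eps^2h/8}.
\]
Since $\E x_v=u$, the index $a$ is uniform, and it is independent of $i$. So $W$ is a unit vector with probability at least $1/8$, which gives $\E\,\dist^2(W,Q_S)\ge1/32$.

Suppose that $\cost(P,Q_S)\le R\cdot\opt(P,k)$ for some $R\ge1$. The triangle inequality in $L^2$ yields
\[
\sqrt{1/32}\le\sqrt{R\delta}+\sqrt\delta\le2\sqrt{R\delta}.
\]
Hence $R\ge2^{-10}e^{\eps^2h/8}$, and $\eps^2=\Omega(\eta)$.
\end{proof}

Theorem~\ref{ends} uses two more applications of Lemma~\ref{lift}, on trees of larger degree. The first is based on Reed--Solomon codes. The second is a product of regular simplices, similar to the benchmark of Schwiegelshohn and Sheikh-Omar~\cite{SS}.

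\begin{proof}[\textbf{Proof of Theorem~\ref{ends}(a)}]
The upper bound is Theorem~\ref{main} with $t=1$.

Let $s=2^h$ and $r=2s$. Choose a prime $L$ with $k^{1/s}\le L\le2k^{1/s}$. For large $k$ we have $L\ge r$ and $2^rL^{s-1}\le k$. Choose $k$ polynomials $f$ of degree less than $s$ over the field with $L$ elements, and let $A_fx=\sum_{a\in[r]}x_a\,e_{a,f(a)}$. Two of these polynomials agree in at most $s-1$ positions.

A node on level $j$ has a set $J\subseteq[r]$ of size $s+2^j$ and the vector $u_J$. The root has $J=[r]$. To define the children of a node, divide $J$ into blocks of size $2^{j-1}$, and let each child omit one block. Then $u_J$ is the average of the children's vectors.

Put $s'=s+2^{j-1}$. Squared distances within a group equal $2\cdot2^{j-1}/s'^2$. Squared distances between groups are at least
\[
2\big(s'-(s-1)\big)/s'^2=2(2^{j-1}+1)/s'^2.
\]
By Lemma~\ref{lift}, the summary consists of the $k$ points $A_fu$, and therefore so does $Q_S$.

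An input point has $s+1$ nonzero coordinates, each equal to $1/(s+1)$. Its inner product with any $A_fu$ is at most $1/r=\norm{A_fu}^2$. Hence
\[
\cost(P,Q_S)\ge\frac1{s+1}-\frac1r=\frac{s-1}{2s(s+1)}.
\]
Setting two of the nonzero coordinates of each input point to zero leaves at most $2^rL^{s-1}\le k$ distinct points. So $\opt(P,k)\le2/(s+1)^2$. The ratio is at least $(s^2-1)/(4s)\ge s/6$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{ends}(b)}]
As $t\to\infty$, the factor in Lemma~\ref{exact} tends to $1/\big(1-\sqrt{h/(h+1)}\big)=G(h)$. Thus $\limsup D_h(k,m)\le G(h)$.

For the lower bound, let $F\ge2$ be an integer with $F^h\le k$, and let $0<a<1$. In each of $h$ mutually orthogonal subspaces, take a regular simplex with $F$ vertices and side $a\sqrt2$, centered at the origin. A path from the root of the perfect $F$-ary tree chooses one vertex from each simplex in turn. Let $x_v$ be the sum of the vertices chosen on the way to $v$. Every leaf has $\norm{x_v}^2=\beta:=a^2h(1-1/F)$.

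Let $A_ix=x+e_i$, where $e_1,\dots,e_m$ are new coordinates. Distances within a group are $a\sqrt2$, and distances between groups are at least $\sqrt2$. By Lemma~\ref{lift}, the summary is $\{e_1,\dots,e_m\}$, and its additive weight is $\beta$.

Put $\tau=\sqrt{1+1/\beta}$ and $Q=\{\tau x_v:v\text{ is a leaf}\}$. Then
\begin{align*}
\cost(S,Q)&=\beta+1+\tau^2\beta=2(\beta+1),\\
\cost(P,Q)&\le1+(\tau-1)^2\beta=2(\beta+1)-2\sqrt{\beta(\beta+1)}.
\end{align*}
The quotient is at least $G(\beta)$. Letting $a\to1$ gives $D_h(k,m)\ge G(h(1-1/F))$ for every $m\ge k$. As $k\to\infty$ we may let $F\to\infty$, which proves the limit.

Finally, $Q_S$ lies in the span of the $e_i$, so $\cost(P,Q_S)\ge\beta$. The leaf vectors $x_v$, used as centers, show that $\opt(P,k)\le1$. Taking $F=2$ and $a\to1$ gives $R_h(k,m)\ge h/2$.
\end{proof}

\section{Practical Use with Existing Heuristics}\label{prac}

\paragraph{Approximate nodes.}
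The proof of Lemma~\ref{growth} never uses the number of clusters that a node returns. It uses only that their cost is at most $\alpha\cdot\opt(P_v,m)$. This may even hold in expectation, given the lower levels. Indeed, the right side of~\eqref{rec} is concave in $V_{j-1}$, so the expectations of the $V_j$ satisfy the same recurrence. The lemma then bounds $\E\,\cost(S,Q)$ for each fixed $Q$. Taking $Q$ to be optimal for $P$ bounds the expected approximation ratio.

For example, $k$-means++ with $2m$ seeds has expected cost $O(1)\cdot\opt(P_v,m)$~\cite{Wei}. Suppose that each node runs it and keeps the centroids of the resulting clusters. For $m\ge k^t$, the expected approximation ratio is $O(h)\,e^{O(h/t)}$ times that of the $k$-means solver used at the root.

\paragraph{Example 1: shallow trees.}
Take $m=k^{\lceil\alpha h\rceil}$ and a tree of degree $\lceil n^{1/h}\rceil$. The algorithm stores $O(hm\,n^{1/h})$ points, and by Lemma~\ref{growth} its distortion is $O(\alpha h)$. For constant $\alpha$ and $h=\lceil\sqrt{\log n/\log k}\,\rceil$, this is distortion $O(\sqrt{\log n/\log k})$ with $2^{O(\sqrt{\log n\log k})}$ stored points.

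\paragraph{Example 2: the binary tree.}
Fix $k$ and let $m\le\sqrt n$. By Corollary~\ref{cor}, the worst-case ratio with optimal nodes is polylogarithmic in $n$ if and only if
\[
m=\Omega\Big((\log n/\log\log n)^{(k-1)/2}\Big).
\]
In particular, the number of centroids has to grow with the length of the stream.

\end{document}
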